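# Public Event Scheduling with Agreeable Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

In public event scheduling with busy agents, introduced by Li, Li, Li and Zhang, events of given lengths are placed on a timeline. Each agent rearranges her own preemptive jobs to attend for as long as she can, and the goal is to maximize total attendance. We ask what happens when deadlines are *agreeable*, that is, when no job is released later and due earlier than another job of the same agent.

We first show that the agreeable case is strongly NP-hard, even with one job per agent and event lengths in $\{1,2\}$. We then solve it exactly in polynomial time when the order of the events is prescribed. Hence it is polynomial for events of equal length, and fixed-parameter tractable in the number of events. Finally, we give a polynomial-time approximation scheme for all agreeable instances. Both algorithms allow times to be encoded in binary. Unless P = NP, neither extends to agents who each have one nested pair of job windows.

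## 1 Introduction

A department that plans a week of talks has to work around its members' other duties. Each duty has a window and a duration, and people will move their work within these windows in order to attend. Li, Li, Li and Zhang [12] formalized this as Public Event Scheduling with Busy Agents (PESBA). They proved NP-hardness and gave a $\frac12$-approximation, a $(1-\frac1e)$-approximation for polynomially bounded timelines, and an exact algorithm for one event.

These results treat all ways of being busy alike. Yet duties often fall due in the order in which they arrive: every homework is due after a week, and every review after a month. In scheduling, such deadlines are called *agreeable*. The condition holds for an agent with only rigid jobs, with a single job, with windows of equal length, or with a common release time or deadline. The motivating example and the NP-hardness construction of [12] are both agreeable. We therefore ask:

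> Do public events become easier to schedule when every agent's jobs fall due in the order of their release?

From the scheduling side, the restriction looks mild. It applies to each agent separately, so windows of different agents may still be nested to any depth. The events may also have unrelated lengths.

From the social choice side, it is a domain restriction in the spirit of single-peakedness. With unit events and one job per agent, the objective is a sum of concave functions of the numbers of slots chosen in intervals. Peters [13] optimizes objectives of this kind in committee elections by total unimodularity. That setting has neither interacting jobs nor events that occupy several consecutive slots.

### 1.1 Our Contributions

We answer the question affirmatively. To our knowledge, no guarantees beyond those of [12] have been published for agreeable instances.

**Main Result 1 (Theorem 1).** Agreeable PESBA is strongly NP-hard, even with one job per agent and event lengths in $\{1,2\}$. If each agent may have one nested pair of windows, then PESBA with unit events is APX-hard, and W[1]-hard in the number of events.

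These two short reductions mark the limits of our algorithms (Section 3).

**Main Result 2 (Theorem 2).** Agreeable PESBA with a prescribed event order can be solved exactly in polynomial time. Consequently, agreeable PESBA is polynomial for events of equal length, and is solvable in $m!$ times polynomial time for $m$ arbitrary events.

The objective is submodular on sets of time slots [12]. We show that, for agreeable agents, it is also *supermodular* in the starting times of the ordered events (Section 4). Thus the only hard decision is the order.

**Main Result 3 (Theorem 3).** Agreeable PESBA has a deterministic polynomial-time approximation scheme (PTAS), for arbitrary event lengths and an arbitrary timeline.

This is our main technical result (Section 5). By Main Result 1, there is no fully polynomial scheme unless P = NP. We approximate the objective by a dynamic program, on which the event lengths impose $K=O(\log m)$ budgets. Tracking them exactly would take quasi-polynomial time. We prove that $K$ *soft* budgets can be added to any tree-shaped dynamic program of bounded arity, with small additive error, in time $2^{O(K)}$ times a polynomial (Lemma 7). This lemma may be useful elsewhere.

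### 1.2 Other Related Works

**Lattice Path Matroids and Discrete Convexity.** The scheduling matroid [12] of an agreeable agent is a lattice path matroid. Lemma 1 is a compactly encoded form of the fact, due to Bonin, de Mier and Noy [4], that these matroids are transversal and closed under duality. Knauer et al. [11] study a distributive lattice structure on their polytopes. Submodularity in prefix sums goes back to Hajek's multimodular functions [10], and its preservation under partial minimization to Topkis [16].

**Approximation Schemes on Lines and Trees.** Our random dissection follows the highway pricing scheme of Grandoni and Rothvoss [8]. The new issue is that one agent contributes at many nodes of the dissection, and these contributions must not conflict. Compression to logarithmically many budgets appears in the firefighter scheme of Adjiashvili, Baggio and Zenklusen [1], who then use enumeration and an LP specific to that problem. Bamas, Li and Rohwedder [3] add arbitrarily many packing constraints to dynamic programs, with at least polylogarithmic violation. Alimi et al. [2] give a PTAS for choosing a given number of intervals with fixed positions under general coverage rewards.

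## 2 Preliminaries

The timeline is the slot set $T=\{1,\dots,H\}$. For integers $a<b$, the *interval* $(a,b]$ is $\{a+1,\dots,b\}$, and its *endpoints* are $a$ and $b$. We write $x^+=\max\{x,0\}$.

Each agent has a set of jobs. Job $j$ has a window $(r_j,d_j]\subseteq T$ and needs $p_j\ge1$ slots in it. It is *rigid* if $p_j=d_j-r_j$. A feasible schedule gives the agent's jobs disjoint sets of slots, and we assume that one exists. The unused slots of a feasible schedule form an *idle set*. For $S\subseteq T$, the *agreement* of agent $i$ and the total agreement are
$$\mathsf{agr}_i(S)=\max\{|S\cap W| : W\text{ is an idle set of } i\},\qquad F(S)=\sum_i \mathsf{agr}_i(S).$$
These functions are monotone and submodular. They are computable in polynomial time when $S$ is given as a union of intervals [12].

There are $m$ events with integer lengths $1\le l_1,\dots,l_m\le H$. PESBA asks for an interval of length $l_e$ for each event $e$, such that the union $S$ of these intervals maximizes $F(S)$. The maximum is $\mathrm{OPT}$. All numbers are in binary, and $N$ is the input size.

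If $\sum_e l_e>H$, then covering all of $T$ is optimal, so we assume $\sum_e l_e\le H$. We may then take the events to be disjoint [12]. Indeed, two overlapping blocks of events can be replaced by one block of their total length that covers both.

An interval $(a',b']$ is *nested* in $(a,b]$ if $a<a'$ and $b'<b$. A family of intervals is *agreeable* if no member is nested in another. Equivalently, it can be listed with both endpoints nondecreasing. An instance is agreeable if the windows of each agent are.

The *breakpoints* $0=\tau_0<\dots<\tau_\kappa=H$ consist of $0$, $H$ and all endpoints of job windows. The intervals $(\tau_{k-1},\tau_k]$ are the *segments*. For $S\subseteq T$, let $S(k)=|S\cap(0,\tau_k]|$.

Fix an agreeable agent, and let $q$ be the common size of her idle sets. Let $L_k$ and $U_k$ be the minimum and maximum of $W(k)$ over her idle sets $W$. For $h=1,\dots,q$, her $h$-th *break* has the window
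$$I_h=(\tau_a,\tau_b],\qquad a=\max\{k:U_k<h\},\quad b=\min\{k:L_k\ge h\}.$$

**Lemma 1.** *For an agreeable agent:*

1. *$W\subseteq T$ is an idle set if and only if $L_k\le W(k)\le U_k$ for all $k$.*
2. *The break windows are agreeable, and $\mathsf{agr}(S)$ is the largest number of breaks that can be matched to distinct slots of $S$ within their windows.*

*Proof.* The condition in (1) is necessary by definition. For sufficiency, list the jobs with both endpoints nondecreasing, and put $P_j=p_1+\dots+p_j$. Every feasible schedule uses at most $P_{j-1}$ slots of $(0,r_j]$, at least $P_j$ slots of $(0,d_j]$, and $H-q$ slots in total. Each $W(k)$ lies between the values of two idle sets, so $T\setminus W$ obeys the same bounds. Hence we can give job $j$ the slots of $T\setminus W$ with ranks $P_{j-1}+1,\dots,P_j$.

For (2), both endpoints of $I_h$ are nondecreasing in $h$. By (1), a set of $q$ slots is idle exactly when its $h$-th smallest slot lies in $I_h$ for every $h$. Two breaks matched in the wrong order can exchange their slots. So the idle sets are the bases of the transversal matroid of $I_1,\dots,I_q$, and $\mathsf{agr}$ is its rank function. ∎

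We have $U_k=\mathsf{agr}((0,\tau_k])$ and $L_k=q-\mathsf{agr}((\tau_k,H])$. Thus the $O(\kappa)$ distinct break windows and their multiplicities are computable in polynomial time. By integrality of bipartite matching, fractional matchings also give lower bounds on $\mathsf{agr}(S)$.

## 3 Hardness

**Theorem 1.**

1. *PESBA is strongly NP-hard even if every agent has one job and every event has length 1 or 2. This case has no FPTAS unless P = NP.*
2. *PESBA is APX-hard, and W[1]-hard with parameter $m$, even if all events have length 1 and every agent has at most four jobs, with at most one nested pair of windows.*

*Proof.* (1) We reduce from Maximum Directed Cut. Given a digraph with $a$ arcs and an integer $1\le c\le a$, we must decide whether some $0/1$ labelling of the vertices has at least $c$ arcs going from label 1 to label 0. This is NP-hard, by replacing each edge of a Maximum Cut instance [7] with two opposite arcs.

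Let $H=5a$. The $h$-th arc has a *pair* $\{5h-4,5h-3\}$ for its tail and a pair $\{5h-2,5h-1\}$ for its head. Number the pairs $1,\dots,2a$ from left to right. There are $c$ events of length 2 and $2a-2c$ events of length 1.

A *demand* $(I,z)$ asks that $|S\cap I|=z$. Each pair has a demand with $z=1$. For any two pairs $p<p'$ of the same vertex, the interval from the second slot of $p$ through the first slot of $p'$ has a demand with $z=p'-p$.

For each demand $(I,z)$, create two agents whose only job has window $I$ and length $|I|-z\geq 1$. For each maximal interval of $T\setminus I$, create one agent with a rigid job on it. If $|S|=2a$ and $x=|S\cap I|$, these agents together miss
$$2(x-z)^++(2a-x)=|x-z|+2a-z$$
event slots. So $F(S)$ is a known constant minus the total deviation from the demands.

A set $S$ of size $2a$ meets all demands exactly when it takes one slot from each pair and makes the same choice in all pairs of a vertex. Give a vertex label 1 if the second slot is taken. Then $S$ has no run longer than two, and its runs of length two correspond to the arcs from label 1 to label 0. The events tile $S$ exactly when there are at least $c$ such runs. Thus the constant is attained exactly on yes-instances. All objective values are polynomially bounded integers, which excludes an FPTAS.

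(2) Take a graph on the vertices $1,\dots,H$. For each edge $u<v$, create an agent with a unit job in the window $(u-1,v]$. Give her rigid jobs on the nonempty sets among $(0,u-1]$, $(u,v-1]$ and $(v,H]$. Her idle sets are $\{u\}$ and $\{v\}$, so $F(S)$ counts the edges covered by $S$. Maximizing this over $m$ vertices is APX-hard [14] and W[1]-hard in $m$ [9]. ∎

## 4 An Optimal Algorithm for Ordered Events

In this section, event $e$ must end no later than event $e+1$ starts.

**Theorem 2.** *Given an agreeable instance and an order of its events, an optimal schedule in that order can be found in polynomial time. Hence agreeable PESBA can be solved in time $m!\cdot N^{O(1)}$, and in polynomial time if all events have the same length.*

**Algorithmic Ideas.** The ordered schedules form a lattice on which $F$ is supermodular. This lattice may have exponential height, so we divide it into cells. A linear program optimizes within a cell, and submodular minimization selects the cell.

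### 4.1 The Complete Algorithm

Put $s_e=l_1+\dots+l_e$ and
$$\mathcal G=\{g\in\mathbb Z^m:0\le g_1\le\dots\le g_m\le H-s_m\}.$$
The vector $g$ places event $e$ on $(g_e+s_{e-1},\,g_e+s_e]$. Let $S_g$ be the union of these intervals. The set $\mathcal G$ describes all ordered schedules, and it is closed under coordinatewise maximum $\vee$ and minimum $\wedge$.

Relative to a breakpoint, an event either starts at or after it, straddles it, or ends at or before it. Split the possible values of $g_e$ into the $O(\kappa)$ maximal ranges on which none of these relations changes. Number the ranges in increasing order, and let $c_e(g)$ be the number of the range containing $g_e$. We call $c(g)=(c_1(g),\dots,c_m(g))$ the *cell* of $g$, and define
$$\Phi(c)=\max\{F(S_g):g\in\mathcal G,\ c(g)=c\}.$$

The analysis uses two lemmas about agreeable instances, both proved in Section 4.2.

**Lemma 2.** *For all $g,g'\in\mathcal G$, we have $F(S_{g\vee g'})+F(S_{g\wedge g'})\ge F(S_g)+F(S_{g'})$.*

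**Lemma 3.** *Given a cell $c$, the value $\Phi(c)$ and a schedule attaining it can be computed in polynomial time.*

*Proof of Theorem 2.* We use the following result of Schrijver [15]. Suppose a family of subsets of a finite set is closed under union and intersection. Suppose we know its smallest member, its largest member, and the smallest member containing each element. Then a submodular function on the family, given by a value oracle, can be minimized in oracle-polynomial time.

The map $g\mapsto c(g)$ preserves $\vee$ and $\wedge$, so the cells form a lattice. Applying Lemma 2 to optimal schedules of two cells shows that $-\Phi$ is submodular on this lattice.

Represent a cell $c$ by the set $\{(e,h):h\le c_e\}$, on a ground set of size $O(m\kappa)$. The smallest and largest members come from $g\equiv0$ and $g\equiv H-s_m$. The smallest member containing $(e,h)$ comes from $g=(0,\dots,0,t,\dots,t)$, where the entries $t$ start at position $e$ and $t$ is the first value in range $h$ of event $e$. Lemma 3 supplies the oracle, so we can maximize $\Phi$ in polynomial time.

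The remaining claims follow by trying all distinct orders of the event lengths. ∎

### 4.2 Supermodularity of the Agreement Function

Fix an agreeable agent. For $y\in\mathbb R^{\kappa+1}$, define
$$V(y)=\min\Big\{\sum_{k=1}^{\kappa}|z_k-z_{k-1}| \;:\; z\in\mathbb R^{\kappa+1},\ L_k\le y_k+z_k\le U_k\text{ for all }k\Big\}.$$

**Lemma 4.** *If $y_k=S(k)$ for all $k$, then $2\,\mathsf{agr}(S)=|S|+q-V(y)$.*

*Proof.* Let $x_k=y_k-y_{k-1}$. Call an integer vector $w$ a *profile* if $L\le w\le U$ and $0\le w_k-w_{k-1}\le\tau_k-\tau_{k-1}$ for all $k\geq 1$. By Lemma 1, the idle sets are obtained by choosing a profile and then any $w_k-w_{k-1}$ slots in the $k$-th segment. Since $2\min\{a,b\}=a+b-|a-b|$,
$$2\,\mathsf{agr}(S)=|S|+q-\min_{w\text{ profile}}\sum_k|w_k-w_{k-1}-x_k|.$$
It remains to show that the minimum does not decrease when we allow every real vector $w'$ with $L\le w'\le U$. The substitution $z=w'-y$ then gives the lemma.

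Set $w_0=0$ and $w_k=\operatorname{median}(L_k,\,w_{k-1}+x_k,\,U_k)$. Compare this with $w_{k-1}=\operatorname{median}(L_{k-1},w_{k-1},U_{k-1})$. Each of the three arguments grows by an amount in $[0,\tau_k-\tau_{k-1}]$, and hence so does the median. Thus $w$ is a profile.

The number $w_k$ is the point of $[L_k,U_k]$ closest to $w_{k-1}+x_k$, and $w'_k\in[L_k,U_k]$. Therefore
$$\begin{aligned}|w_k-w_{k-1}-x_k|+|w'_k-w_k|&=|w'_k-w_{k-1}-x_k|\\&\le|w'_k-w'_{k-1}-x_k|+|w'_{k-1}-w_{k-1}|.\end{aligned}$$
Summing over $k$ and using $w'_0=w_0=0$ shows that $w$ is at least as good as $w'$. ∎

*Proof of Lemma 2.* Let $y_k=S_g(k)$ and $y'_k=S_{g'}(k)$. For $s_{e-1}<h\le s_e$, the $h$-th slot of $S_g$ is $g_e+h$. Hence the prefix counts of $S_{g\vee g'}$ and $S_{g\wedge g'}$ are $y\wedge y'$ and $y\vee y'$, respectively.

Let $z$ and $z'$ attain $V(y)$ and $V(y')$. Then $z\wedge z'$ is feasible for $y\vee y'$, and $z\vee z'$ is feasible for $y\wedge y'$. All real numbers satisfy
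$$|(a\vee a')-(b\vee b')|+|(a\wedge a')-(b\wedge b')|\le|a-b|+|a'-b'|.$$
Thus $V(y\vee y')+V(y\wedge y')\le V(y)+V(y')$. Apply Lemma 4 and sum over the agents. ∎

*Proof of Lemma 3.* Within a cell, $S_g(k)$ equals $\tau_k-g_e$ if event $e$ straddles $\tau_k$, and is constant if no event does. By Lemma 4, we must minimize $\sum_{i,k}|z_{i,k}-z_{i,k-1}|$ over $g$ in the cell and one vector $z_i$ per agent. Every constraint is an integer bound on one variable or on the difference of two variables.

The values $z_{i,0}$ and $z_{i,\kappa}$ are fixed. So we may instead minimize $\sum_{i,k} t_{i,k}$ subject to $t_{i,k}\ge0$ and $t_{i,k}\ge z_{i,k}-z_{i,k-1}$. The constraint matrix is a transposed digraph incidence matrix extended by unit columns and unit rows, so it is totally unimodular. An optimal vertex of this linear program is therefore integral, and it gives the required $g$. ∎

## 5 An Approximation Scheme for Arbitrary Events

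**Theorem 3.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time $(1-\varepsilon)$-approximation algorithm for agreeable PESBA.*

We assume $H\ge2$ and $\varepsilon=1/\gamma$ for an integer $\gamma\ge12$. It suffices to prove the ratio $1-11\varepsilon$.

**Algorithmic Framework.** We replace the events by *pieces*, which have endpoints on a polynomial grid and fall into logarithmically many length classes. A small greedy solution assigns a price to each class. A dynamic program then chooses pieces, paying that price for each piece beyond the budget of its class. The payments cover the cost of deleting the excess pieces.

### 5.1 The Complete Algorithm

**Grid.** Let
$$\Gamma=[0,H]\cap\{\tau_k\pm h2^j:\ 0\le k\le\kappa,\ 0\le h\le2m/\varepsilon,\ 0\le j\le\log_2H\},$$
where $k,h,j$ are integers. An *atom* is an interval between consecutive points of $\Gamma$. There are at least two atoms, and every break window is a union of atoms.

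**Classes.** Sort the events so that $l_1\ge\dots\ge l_m$. Put $f_1=1$ and $f_{j+1}=f_j+b_j$, where $b_j=1$ if $f_j<\varepsilon^{-2}$ and $b_j=\lfloor\varepsilon f_j\rfloor$ otherwise. Let $K$ be the last index with $f_K\le m$. Event $e$ has class $j$ if $f_j\le e<f_{j+1}$. Then $K=O(\varepsilon^{-2}+\varepsilon^{-1}\log m)$ and
$$b_1+\dots+b_j=f_j+b_j-1\le(1+\varepsilon)f_j. \tag{1}$$
In particular, $B:=b_1+\dots+b_K\le2m$.

**Pieces.** A *piece of class $j$* is an interval with endpoints in $\Gamma$ and length at most $l_{f_j}$, tagged with $j$. For a set $\mathcal P$ of pieces, $F(\mathcal P)$ is the value of their union, and $n_j(\mathcal P)$ is the number of pieces of class $j$.

Call $\mathcal P$ *realizable* if, for every $j$, it has at most $f_j$ pieces of class at most $j$. If such a set is listed by increasing class, then event $h$ is long enough to cover its $h$-th piece. So a realizable set yields a schedule of value at least $F(\mathcal P)$.

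**Definition (Tree Program).** A *tree program* of arity $\Delta\ge2$ has a finite set of states, some of which are start states, and a finite set of rules. A rule replaces a state by a sequence of at most $\Delta$ states, and has a rational reward. A *derivation* is a rooted ordered tree with a state and a rule at each node. Its root has a start state, and the children of each node have the states that its rule prescribes. The reward $\mathsf{rew}(X)$ of a derivation $X$ is the sum of the rewards at its nodes.

The analysis has three steps, proved in Sections 5.2–5.4. The first two assume an agreeable instance.

**Lemma 5.** *There is a set $\mathcal P^*$ of disjoint pieces with $n_j(\mathcal P^*)\le b_j$ for all $j$ and $F(\mathcal P^*)\ge(1-\varepsilon)\mathrm{OPT}$.*

**Lemma 6.** *For fixed $\varepsilon$, we can construct in polynomial time a tree program of arity $\Delta=2\gamma^\gamma+1$ in which each rule opens at most one piece, with the following properties.*

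1. *Every derivation $X$ has at most $2|\Gamma|$ nodes. It opens a set $\mathcal P(X)$ of disjoint pieces, each exactly once, and $\mathsf{rew}(X)\le F(\mathcal P(X))$.*
2. *For every set $\mathcal P$ of disjoint pieces, some derivation $X$ has $\mathcal P(X)=\mathcal P$ and $\mathsf{rew}(X)\ge(1-6\varepsilon)F(\mathcal P)$.*

**Lemma 7 (Soft Budgets).** *Consider a tree program of arity $\Delta$ whose derivations have at most $\nu$ nodes. Give each rule a usage vector in $\mathbb Z_{\ge0}^K$, and let $\mathsf{use}(X)$ be the total usage of $X$. Let $\beta\in\mathbb Z_{\ge0}^K$ with $M=\|\beta\|_1\ge1$, and let $1/\delta$ be a positive integer. Suppose $X^*$ has maximum reward among the derivations with $\mathsf{use}(X^*)\le\beta$. Then we can find a derivation $X$ with*
$$\mathsf{rew}(X)-\sum_{j=1}^K(\mathsf{use}_j(X)-\beta_j)^+\ \ge\ \mathsf{rew}(X^*)-9\delta M$$
*in time $(2^{K/\delta}M\nu Z)^{O(\Delta)}$, where $Z$ is the encoding size of the program.*

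**Algorithm 1.**

1. Start with $\mathcal R=\emptyset$. For $j=1,\dots,K$, repeat $\lfloor\varepsilon b_j\rfloor$ times: add to $\mathcal R$ a class-$j$ piece of largest marginal value.
2. Let $\pi_j$ be the largest marginal value of a class-$j$ piece with respect to the final set $\mathcal R$. Put $\Lambda=\sum_j\pi_jb_j$. If $\Lambda=0$, set $\mathcal P'=\emptyset$ and go to step 5.
3. Put $\rho=\Lambda/B$ and $\hat\pi_j=\lceil\pi_j/\rho\rceil$. In the program of Lemma 6, divide all rewards by $\rho$, and let opening a class-$j$ piece use $\hat\pi_j$ units of coordinate $j$. Apply Lemma 7 with $\beta_j=\hat\pi_jb_j$ and $\delta=\varepsilon^3/36$. Let $\mathcal P$ be the set of pieces opened.
4. Obtain $\mathcal P'$ from $\mathcal P$ by deleting any $(n_j(\mathcal P)-b_j)^+$ pieces of each class $j$.
5. List $\mathcal R\cup\mathcal P'$ by increasing class. For each $\theta\in\{0,\dots,\gamma+2\}$, form the subset that keeps the $h$-th piece exactly when
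$$\Big\lfloor\frac{\gamma h+\theta}{\gamma+3}\Big\rfloor>\Big\lfloor\frac{\gamma(h-1)+\theta}{\gamma+3}\Big\rfloor.$$
Return a schedule covering the best of these subsets.

*Proof of Theorem 3.* We first bound the prices. Fewer than $\varepsilon^{-2}$ classes have $f_j<\varepsilon^{-2}$, and each of them has $\pi_jb_j=\pi_j\le\mathrm{OPT}$. For every other class, step 1 runs $\lfloor\varepsilon b_j\rfloor\ge\varepsilon b_j/2$ times. By submodularity, it gains at least $\pi_j$ each time. By (1), $\mathcal R$ is realizable, so the total gain is at most $\mathrm{OPT}$. Hence
$$\Lambda\le(\varepsilon^{-2}+2\varepsilon^{-1})\mathrm{OPT}\le2\varepsilon^{-2}\mathrm{OPT}.$$

Suppose $\Lambda>0$. In step 3 we have $1\le M\le2B$, so $\rho M\le2\Lambda$. By Lemmas 5 and 6, some derivation respects $\beta$ and has unscaled reward at least $(1-7\varepsilon)\mathrm{OPT}$. In the presence of $\mathcal R$, deleting a class-$j$ piece loses at most $\pi_j\le\rho\hat\pi_j$. Lemmas 6 and 7 therefore give
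$$\begin{aligned}F(\mathcal R\cup\mathcal P')&\ge F(\mathcal P)-\rho\sum_j\big(\hat\pi_jn_j(\mathcal P)-\beta_j\big)^+\\&\ge(1-7\varepsilon)\mathrm{OPT}-18\delta\Lambda\ \ge\ (1-8\varepsilon)\mathrm{OPT}.\end{aligned}$$
If $\Lambda=0$, the same bound follows from $F(\mathcal R)=F(\mathcal R\cup\mathcal P^*)$.

By (1), the number $h$ of pieces of class at most $j$ in $\mathcal R\cup\mathcal P'$ satisfies $h\le(1+\varepsilon)^2f_j\le(1+3\varepsilon)f_j$. Step 5 keeps $\lfloor(\gamma h+\theta)/(\gamma+3)\rfloor\le f_j$ of them, so every subset it forms is realizable.

Each piece is kept for exactly $\gamma$ of the $\gamma+3$ values of $\theta$. By submodularity, a kept piece contributes at least its marginal value with respect to all earlier pieces in the list. The best subset thus has value at least
$$\frac{F(\mathcal R\cup\mathcal P')}{1+3\varepsilon}\ge(1-11\varepsilon)\mathrm{OPT}.$$

Finally, $|\Gamma|$ is polynomial and $M\le4m$. For fixed $\varepsilon$, the arity $\Delta$ is constant and $2^{K/\delta}$ is polynomial in $m$. So the running time is polynomial. ∎

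### 5.2 Discretizing the Timeline

*Proof of Lemma 5.* Take an optimal schedule with disjoint events. Consider a segment $(a,b]$ containing $x$ event slots. If one event covers the segment, change nothing in it.

Otherwise, let $2^j$ be the largest power of two not exceeding $\max\{1,\varepsilon x/m\}$. Round the length of each event's portion in the segment down to a multiple of $2^j$. If an event continues beyond $b$, keep its portion against $b$. Pack all other portions against $a$, in their original order.

This loses at most $m(2^j-1)\le\varepsilon x$ slots. All new endpoints lie in $\Gamma$, because $x/2^j\le2m/\varepsilon$. An event that crosses a breakpoint is only trimmed at its ends. So each event either vanishes or becomes a piece of its own class.

Now take a maximum matching of an agent's breaks to the old event slots. A break matched in some segment has that whole segment in its window. Let it send $1-\varepsilon$ units, spread evenly over the new event slots of the segment. This is a fractional matching, so Lemma 1 gives the bound. ∎

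### 5.3 A Tree Program for the Agreement Function

**States.** A *label* of a grid point $t$ is either $\bot$ or a piece that has $t$ strictly between its endpoints. Put $\eta=\varepsilon/|\Gamma|$. Let $\Omega$ consist of $0$ and the powers of $1+\eta$ in $[1,H]$.

A state consists of an interval $v$ with endpoints in $\Gamma$, a label for each endpoint, and a *volume* $\omega(v)\in\Omega$. The volume will be a lower bound on the event time in $v$. The start states are those with $v=T$.

**Leaf rules.** If $v$ is an atom, there are two kinds of rules. Both have reward zero and no children.

- The *empty* rule requires that both labels are $\bot$ and that $\omega(v)=0$.
- The rule for a piece $p\supseteq v$ requires $\omega(v)\le|v|$. Each endpoint of $v$ must have label $p$ if it is strictly inside $p$, and label $\bot$ otherwise. The rule *opens* $p$ if $v$ is the first atom of $p$.

**Inner rules.** If $v$ is not an atom, a rule partitions it into between 2 and $\Delta$ child intervals, each with a state. Labels must agree at common endpoints, including those of $v$. The volume $\omega(v)$ must not exceed the sum of the children's volumes.

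A break with window $I\subseteq v$ *may use* a child $u$ if $u$ is an atom contained in $I$, or if $u$ is nested in $I$. For each agent, take a maximum flow from her breaks to the children they may use. In this flow each break sends at most 1, and each child $u$ receives at most $\omega(u)$. The reward of the rule is the sum of these flow values over the agents.

For fixed $\varepsilon$, there are polynomially many rules. Their rewards are computable in polynomial time by grouping breaks with equal windows.

*Proof of Lemma 6(1).* The leaves of a derivation are the atoms, and every inner node has at least two children. This gives the size bound. The labels force all atoms of a piece to select that piece as soon as one does. So the selected pieces are disjoint, and each is opened once. Let $S$ be their union. By induction, $\omega(u)\le|S\cap u|$ at every node $u$.

Fix an agent. A break may use children only of the lowest inner node containing its window. So it sends at most one unit in the whole derivation.

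We claim that the nodes her breaks may use are pairwise disjoint. Otherwise there are two such nodes $u'\subsetneq u$, usable by breaks with windows $I'$ and $I$. Then $u$ is not an atom, so it is nested in $I$. The window $I'$ lies in the parent of $u'$, and hence in $u$. Thus $I'$ is nested in $I$, contrary to Lemma 1.

Spreading the flow into each used node $u$ evenly over $S\cap u$ now gives a fractional matching. Hence the agent contributes at most $\mathsf{agr}(S)$ to the reward. ∎

*Proof of Lemma 6(2).* Let $S$ be the union of $\mathcal P$, and number its slots $1,\dots,|S|$ from left to right. We construct a random derivation.

Choose $\sigma\in\{1,\dots,\gamma\}$ uniformly. Put $D_0=1$ and $D_\ell=\gamma^{\sigma+\gamma(\ell-1)}$ for $\ell\ge1$. Let $\lambda\ge1$ be least with $D_\lambda>|S|$, and choose $\theta\in\{0,\dots,D_\lambda-1\}$ uniformly. For $0\le\ell\le\lambda$, the $h$-th slot of $S$ is *$\ell$-marked* if $D_\ell$ divides $h+\theta$.

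Cut $T$ at both endpoints of every atom containing an $\ell$-marked slot. The resulting intervals are the *level-$\ell$ parts*. The only part of level $\lambda+1$ is $T$. Each level refines the level above it, and for $\ell\le\lambda$,
$$\text{a level-}\ell\text{ part that is not an atom contains fewer than }D_\ell\text{ slots of }S. \tag{2}$$
Since $D_\ell/D_{\ell-1}\le\gamma^\gamma$ and $|S|<D_\lambda$, every part splits into at most $\Delta$ parts of the next lower level.

Form the tree of distinct parts. Then split any leaf that is not an atom in two at a grid point, repeatedly, until all leaves are atoms. Choose the labels and leaf rules according to $\mathcal P$, and choose the largest permitted volumes from the bottom up. Each rounding loses a factor of at most $1+\eta$, so
$$\omega(u)\ge(1+\eta)^{-|\Gamma|}|S\cap u|\ge(1-\varepsilon)|S\cap u|. \tag{3}$$

Consider a break with window $I$ and $\mu=|S\cap I|\ge1$. Let $I^\circ$ be the union of the nodes it may use. Call the break *good* if $I^\circ$ is an interval obtained from $I$ by removing a prefix and a suffix, each containing at most $\varepsilon\mu$ slots of $S$.

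**Claim.** *The break is good with probability at least $1-3\varepsilon$.*

If $I$ is an atom, then $I^\circ=I$, so suppose it is not. At most two powers of $\gamma$ lie strictly between $\varepsilon\mu$ and $\mu/\varepsilon$. With probability at least $1-2\varepsilon$, neither is among $D_1,D_2,\dots$. Fix such a $\sigma$, and let $\ell\ge1$ be least with $D_\ell>\mu$. Then $\ell\le\lambda$ and $D_\ell\ge\mu/\varepsilon$. Also, either $\ell=1$ or $D_{\ell-1}\le\varepsilon\mu$. By (2), every level-$(\ell-1)$ part that is not an atom contains at most $\varepsilon\mu$ slots of $S$.

With conditional probability at least $1-\varepsilon$, the window $I$ contains no $\ell$-marked slot. It then lies in a level-$\ell$ part $v$, but in no level-$(\ell-1)$ part. So the children of $v$ are level-$(\ell-1)$ parts. Among those meeting $I$, all but the first and last are nested in $I$. Each of these two is either a usable atom or contains at most $\varepsilon\mu$ slots of $S$. This proves the claim.

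For each agent, fix in advance a maximum matching of her breaks to $S$. Let $Q$ be the set of matched breaks that are good, and take any $Q'\subseteq Q$. In the rest of this paragraph, unions range over $Q'$. Let $C$ be a maximal interval of $\bigcup I^\circ$. If $I^\circ\subseteq C$, then $|S\cap I|\le|S\cap C|/(1-2\varepsilon)$. So $I$ extends beyond $C$ by at most $\varepsilon|S\cap C|/(1-2\varepsilon)$ slots of $S$ on each side. Summing over all $C$ gives
$$|Q'|\le\Big|S\cap\bigcup I\Big|\le\frac1{1-2\varepsilon}\Big|S\cap\bigcup I^\circ\Big|.$$

By the fractional form of Hall's theorem, every break in $Q$ can send $1-2\varepsilon$ units to $S\cap I^\circ$, with each slot receiving at most one unit. Scale these flows by $1-\varepsilon$. By (3), they are then feasible for the rewards of the inner rules. The expected reward is therefore at least
$$(1-\varepsilon)(1-2\varepsilon)(1-3\varepsilon)F(S)\ge(1-6\varepsilon)F(S),$$
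and some outcome attains this bound. ∎

### 5.4 Tree Programs with Soft Budgets

For each subproblem, we store one solution for every rounded value of the usage *outside* that subproblem. We split derivations so that the bound on their usage halves at each level, while the rounding unit shrinks only by a factor of $3/4$. The rounding errors then form a convergent geometric series, and so do the logarithms of the numbers of rounded vectors.

*Proof of Lemma 7.*

**Smoothing.** Put $\xi=\delta M/K$. Define $\psi(t)=0$ for $t\le0$, $\psi(t)=t^2/(2\xi)$ for $0\le t\le\xi$, and $\psi(t)=t-\xi/2$ for $t\ge\xi$. Then $\psi(t)\ge t^+-\xi/2$, and $\psi'$ is $(1/\xi)$-Lipschitz.

A *fragment* is defined like a derivation, except that its root state is arbitrary and one child position, the *hole*, may be unfilled. Its *mass* is $\mathsf{mass}(Y)=\|\mathsf{use}(Y)\|_1$. Its *type* consists of its root state, the state of its hole if there is one, and its mass. Replacing a subfragment by another of the same type preserves the type of the whole.

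For a *context* $r\in\mathbb R^K$, let
$$\mathsf{sc}_r(Y)=\mathsf{rew}(Y)-\sum_j\psi\big(r_j+\mathsf{use}_j(Y)-\beta_j\big).$$
The function $t\mapsto\psi(a+t)-\psi(a'+t)$ is $(|a-a'|/\xi)$-Lipschitz. Hence, for fragments $Y,Y'$ of equal mass and any contexts $r,r'$,
$$\mathsf{sc}_r(Y')-\mathsf{sc}_r(Y)\ge\mathsf{sc}_{r'}(Y')-\mathsf{sc}_{r'}(Y)-\frac{2\|r-r'\|_\infty}{\xi}\mathsf{mass}(Y). \tag{4}$$

**Decomposing $X^*$.** We use a balanced decomposition, as in parallel expression evaluation [5]. Give each node of $X^*$ a weight equal to the mass of its rule divided by $M$, plus $1/\nu$. The total weight is at most 2.

To split a fragment, delete a centroid, that is, a node whose removal leaves components of at most half the weight. If the fragment has a hole, also delete the lowest common ancestor of the centroid and the hole. At most $2\Delta+1$ components remain. Each has at most one hole and at most half the weight.

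Apply this recursively, starting from $X^*$ at depth 0. A fragment at depth $d$ has weight at most $2^{1-d}$. So its mass is at most $2^{1-d}M$, and $d\le d_{\max}:=\lfloor\log_2(2\nu)\rfloor$.

**Contexts.** Define
$$\eta_d=\delta\xi(3/4)^d,\qquad A_d=\{a\in\eta_d\mathbb Z_{\ge0}^K:\|a\|_1\le2^{1-d}M\}.$$
Put $C_0=\{0\}$ and $C_{d+1}=\{r+a:r\in C_d,\ a\in A_d\}$.

We have $|A_d|=\binom{K+\lfloor x_dK\rfloor}{K}$, where $x_d=2\delta^{-2}(2/3)^d$. Since $\ln(1+x)\le\sqrt x$, positive integers $a,b$ satisfy
$$\binom{a+b}{a}\le(1+b/a)^a(1+a/b)^b\le e^{2\sqrt{ab}}.$$
Consequently, for every $d$,
$$\ln|C_d|\le\sum_{d'\ge0}2K\sqrt{x_{d'}}=O(K/\delta).$$

**The table.** Process the depths $d=d_{\max},\dots,0$. A *candidate* at depth $d$ is a fragment assembled from one or two single nodes and at most $2\Delta+1$ fragments stored at depth $d+1$, with repetition allowed. Nothing is stored at depth $d_{\max}+1$.

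For every type of mass at most $M$ and every $r\in C_d$, store a candidate of that type with largest $\mathsf{sc}_r$, if there is one. Stored fragments have at most $(2\Delta+3)^{d_{\max}+1}$ nodes, so the table can be filled within the stated time.

**Claim.** *Let $Y$ be a depth-$d$ fragment in the decomposition of $X^*$, and let $r\in C_d$. The entry at depth $d$ for the type of $Y$ and the context $r$ exists, and its score is at least*
$$\mathsf{sc}_r(Y)-8\delta(3/4)^d\,\mathsf{mass}(Y).$$

We use downward induction on $d$. If $Y$ leaves no components, it is itself a candidate. Otherwise, replace its components $Y_1,Y_2,\dots$ one at a time by stored fragments of the same types, as follows.

When $Y_i$ is to be replaced, let $a$ be the usage of the current fragment outside $Y_i$. Earlier replacements preserved mass, so $\|a\|_1\le2^{1-d}M$. Round $a$ down coordinatewise to $\tilde a\in A_d$. Replace $Y_i$ by the entry $Y_i'$ at depth $d+1$ for its type and the context $r+\tilde a\in C_{d+1}$.

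The score $\mathsf{sc}_r$ of the current fragment changes by $\mathsf{sc}_{r+a}(Y_i')-\mathsf{sc}_{r+a}(Y_i)$. By (4) and the induction hypothesis, the loss is at most
$$\big(8\delta(3/4)^{d+1}+2\eta_d/\xi\big)\mathsf{mass}(Y_i)=8\delta(3/4)^d\,\mathsf{mass}(Y_i).$$
After all replacements, we have a candidate of the same type as $Y$. Summing the losses proves the claim.

Finally, return the entry $X$ with largest $\mathsf{sc}_0$ among those at depth 0 that have a start state at the root and no hole. Since $\mathsf{sc}_0(X^*)=\mathsf{rew}(X^*)$, the claim gives
$$\mathsf{rew}(X)-\sum_j(\mathsf{use}_j(X)-\beta_j)^+\ge\mathsf{sc}_0(X)-K\xi/2\ge\mathsf{rew}(X^*)-9\delta M.\qquad∎$$

## 6 Conclusion

With agreeable deadlines, public events in a given order can be scheduled optimally in polynomial time, and events in a free order admit a PTAS. Unless P = NP, both guarantees fail once each agent may have one nested pair of windows.

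Several questions remain. The exponent of our scheme grows very quickly with $1/\varepsilon$, and we do not know whether an efficient PTAS exists. It is also open whether the factor $m!$ in Theorem 2 can be reduced to $2^{O(m)}$. Finally, the lattice structure may help in designing fair or truthful rules, as studied for cake sharing [6].
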